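# COHERENT ESTIMATION OF A DENSITY AND ITS MARGINALS IN A FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**0. Summary and introduction.** The product kernel estimates of Cacoullos [3], taken with a nonnegative kernel, have two convenient properties. They are probability densities, and integrating out some of the variables leaves a function which is computed from the observations on the remaining variables alone. We call any estimate with these two properties *coherent*.

In $p$ dimensions the best error of these kernel estimates is of order $n^{-2/(p+4)}$, and further smoothness of the density does not reduce it (cf. Rosenblatt [10] for $p=1$). The familiar faster estimates give up one of the two properties. Product kernels of higher order take negative values. The nonnegative estimates of Abramson [1], Gajek [6], and Giné and Sang [7] allow every variable to influence every marginal. Joint estimates have been adjusted to separately estimated univariate marginals (Giordani et al. [8]). Univariate marginals can never conflict, however, whereas overlapping ones can (Vorob'ev [12]).

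This paper determines how accurate a coherent estimate can be when the dimension $p\ge2$ is fixed. We use the expected $L^1$ error over a class of densities on the unit cube which are Hölder smooth of order $\beta\ge2$ and bounded away from zero. If the lower bound is small enough and the Hölder constant large enough, the minimax error among coherent estimates is of exact order

$$n^{-\beta/(2\beta+p)}+n^{-2/(p+1)}.$$

The first term is the usual minimax rate. Thus coherence costs nothing in rate in two or three dimensions. From four dimensions on it imposes a limit $n^{-2/(p+1)}$, which holds even on a finite-dimensional family of infinitely differentiable densities. For every $\beta>2$ the optimal coherent rate is faster than that of nonnegative product kernels. If only the $k$-variate marginals have to be accurate, for a given $k<p$, the exact order is $n^{-\beta/(2\beta+k)}+n^{-2/(k+2)}$.

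The upper bounds depend on Theorem 1.1, which allows the noise in overlapping marginals to be removed separately without making the joint estimate negative. The lower bound, in section 5, comes from three smooth marginals which belong to no joint distribution, but which a sample cannot reliably tell from three that do.

The problem arises, for instance, when several offices hold overlapping sets of variables on the same individuals. Each office must estimate from its own records, and yet the published estimates are to be the marginals of one distribution.

**1. Corrections of overlapping marginals.** Let $X_i=(X_{i1},\dots,X_{ip})$, $i=1,\dots,n$, be independent observations with density $f$ on $[0,1]^p$, and let $\mu_n$ be their empirical measure. For $S\subset\{1,\dots,p\}$ put $X^S=(X_{ij}:i\le n,\ j\in S)$. For a function $u$, the marginal $u_S$ is obtained by integrating out the variables not in $S$.

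A Borel function $u(x)$ of $x$ and of the sample is called *local* if, for every $S$, the marginal $u_S$ depends on the sample only through $X^S$. A *coherent estimate* is a local function which is a probability density on the cube for every sample. Linear combinations of local functions, with constant coefficients, are local.

Let $K(x,y)$ be a kernel on $[0,1]^2$ with $\int K(x,y)\,dy=1$. The same letter denotes the operator which applies this kernel in every coordinate. It commutes with taking marginals, so it preserves locality. Likewise the product kernel estimate

$$K\mu_n(x)=\frac1n\sum_{i=1}^n\prod_{j=1}^pK(X_{ij},x_j) \tag{1.1}$$

is local.

Adding the signs $+,-,-,+$ to a $2\times2$ block of a contingency table leaves its row and column sums unchanged (cf. Diaconis and Sturmfels [5]). We shall attach perturbations of this kind to the individual terms of (1.1). The following norm measures how large a correction they can produce. For a bounded function $u$ on $[0,1]^S$, let $I_Ju$ be its indefinite integral from $0$ in each of the variables of $J$, and put

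$$N_a(u)=\max_{J\subset S}\ a^{-|J|}\sup|I_Ju|. \tag{1.2}$$

Setting $x_j=1$ for $j\in S\setminus A$ shows that

$$N_a(u_A)\le a^{|S|-|A|}N_a(u),\qquad A\subset S. \tag{1.3}$$

Fix $0<\kappa<1$ and $k\le p$, and let $h\le a\le1$ be powers of $2$. An *$a$-cell* is a cell of the regular partition of side $a$, in whatever dimension is being considered. We say that $X^S$ is *full* if every $h$-cell of $[0,1]^S$ contains at least $\kappa nh^{|S|}/2$ of the projected observations. In that case $X^A$ is full for all $A\subset S$, and the same bound on counts holds with $a$ in place of $h$.

**Theorem 1.1.** *Suppose that $0\le K\le1/a$, and that $K(x,y)\ge1/(4a)$ when $x$ and $y$ lie in the same or in adjacent $a$-cells. Let $D$ be a local function such that, for every sample, $\int D=0$ and $N_a(D_S)\le\delta$ whenever $|S|=k$. Then there is a local function $G$ with $\int G=0$ such that*

(i) *$|G|\le C_0\,\delta\,K\mu_n$ for every sample;*

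(ii) *$G_S=D_S$ whenever $|S|\le k$ and $X^S$ is full.*

*The constant $C_0$ depends only on $p$ and $\kappa$.*

*Proof.* We take $G=\sum G^A$, summed over the nonempty sets $A$ with $|A|\le k$, where

$$G^A(x)=\frac1n\sum_{i=1}^n\xi_i^A(x_A)\prod_{j\notin A}K(X_{ij},x_j). \tag{1.4}$$

Each $\xi^A_i$ will depend only on $X^A$ and will have integral zero in each of its variables. Then $(G^A)_S$ vanishes unless $A\subset S$, and in that case it depends only on $X^S$. Hence $G$ is local and $\int G=0$.

The construction is by induction on $|A|$. If $X^A$ is not full, put $\xi_i^A=0$. If it is full, put

$$U^A=D_A-\sum_{\emptyset\ne B\subsetneq A}(G^B)_A, \tag{1.5}$$

which depends only on $X^A$. We shall arrange that $(G^A)_A=U^A$, which is (ii) for the set $A$. By (ii) for the proper subsets of $A$, all proper marginals of $U^A$ vanish.

To each $a$-cell of $[0,1]$ attach the continuous function which is $1$ at its midpoint, $0$ at the other midpoints, linear between midpoints, and constant on the two outer half-cells. These functions sum to $1$ and have slopes at most $1/a$ in absolute value. For an $a$-cell $c=\prod_{j\in A}c_j$ let $\chi_{c_j}$ be the functions attached to its sides, and define

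$$\zeta_c=\sum_{J\subset A}\ \prod_{j\in J}\chi_{c_j}'(x_j)\prod_{j\in A\setminus J}\chi_{c_j}(x_j)\ I_JU^A .$$

This is the mixed derivative of $(\prod_j\chi_{c_j})\,I_AU^A$. We have $\sum_c\zeta_c=U^A$. Moreover, $\zeta_c$ has integral zero in each $x_j$, because $I_{\{j\}}U^A$ vanishes at $x_j=0$ and at $x_j=1$. Finally, $\zeta_c$ vanishes outside the box $c^*$ formed by $c$ and its neighbors, and

$$|\zeta_c|\le2^kN_a(U^A). \tag{1.6}$$

Let $n_c$ be the number of projected observations in $c$. For each of them put $\xi_i^A=n\zeta_c/n_c$. Then $(G^A)_A=U^A$, as required. Since $n_c\ge\kappa na^{|A|}/2$, the lower bound on $K$ and (1.6) give

$$|G^A|\le(2/\kappa)\,8^k\,N_a(U^A)\,K\mu_n. \tag{1.7}$$

It remains to bound $N_a(U^A)$. For $B\subsetneq A$ we have

$$(G^B)_A=\sum_c\zeta_c(x_B)\,m_c(x_{A\setminus B}),$$

where the $\zeta_c$ are now those constructed for $B$, and $m_c$ is an average of products of the densities $K(X_{ij},\cdot)$. Let $J\subset A$. As $K\le1/a$,

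$$a^{-|J\setminus B|}\,|I_{J\setminus B}\,m_c|\le a^{|B|-|A|}.$$

The function $I_{J\cap B}\zeta_c$ is bounded by $(3a)^{|J\cap B|}\sup|\zeta_c|$. It also vanishes outside $c^*$, since $\zeta_c$ has integral zero in each variable. No point lies in more than $3^k$ boxes $c^*$. Therefore

$$N_a\big((G^B)_A\big)\le18^k\,a^{|B|-|A|}N_a(U^B).$$

Together with (1.3) and (1.5), this yields

$$a^{|A|-k}N_a(U^A)\le\delta+18^k\sum_{\emptyset\ne B\subsetneq A}a^{|B|-k}N_a(U^B).$$

By induction $N_a(U^A)\le C\delta a^{k-|A|}\le C\delta$, where $C$ depends only on $k$. Now (i) follows from (1.7). ∎

**2. A family of coherent estimates.** Fix $\beta\ge2$, and let $\beta_0$ be the largest integer less than $\beta$. Let $\mathcal F=\mathcal F(\beta,\kappa,M)$ be the class of densities $f\ge\kappa$ on $[0,1]^p$ whose partial derivatives of orders $0,\dots,\beta_0$ are bounded by $M$, those of order $\beta_0$ being Hölder continuous with exponent $\beta-\beta_0$ and constant $M$. The marginals of such a density satisfy the same conditions.

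In sections 2–4, constants $C$ depend only on $p,\beta,\kappa,M$, and constants $C_\delta$ depend also on $\delta$. Since the $L^1$ distance between densities is at most $2$, we may suppose that $n$ is large.

Let $k$ be the dimension of the marginals to be estimated. We begin with a signed pilot estimate. Divide $[0,1]$ into $m=\lceil n^{1/(2\beta+k)}\rceil$ equal intervals. Let $\tilde f$ be the estimate (1.1) whose kernel is that of the orthogonal projection onto the piecewise polynomials of degree at most $\beta_0$. Then $\tilde f$ is local, and for $f\in\mathcal F$, $|S|=k$ and $\delta>0$,

$$E\|\tilde f_S-f_S\|_2^2\le Cn^{-2\beta/(2\beta+k)},\qquad P\big(\sup|\tilde f_S-f_S|>\delta\big)\le C_\delta/n. \tag{2.1}$$

These are the usual bounds for a projection estimate. The bias is uniformly $O(m^{-\beta})$ by Taylor's theorem. There are $O(m^k)$ coefficients in the piecewise Legendre basis, each of variance at most $M/n$. Bernstein's inequality for these coefficients gives the second bound, since $n/m^k$ grows like a power of $n$.

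For the rest of this section let $k\ge2$. Take $h=2^{-L}$, where $L$ is the largest integer for which

$$nh^{k+2}\ge1. \tag{2.2}$$

Let $\Pi$ denote averaging over $h$-cells, so that $\Pi\mu_n$ is the histogram. Extend functions on $[0,1]$ to be even and of period $2$, and let $R_s$ be the moving average over $[x-s,x+s]$. Put

$$K_l=\Pi R_{2a}\Pi,\qquad a=2^{-l},\quad l=0,\dots,L-1.$$

These kernels are symmetric and doubly stochastic. They satisfy the hypotheses of Theorem 1.1, because a window of length $4a$ folds onto $[0,1]$ at most four times, and points in adjacent $a$-cells are at most $2a$ apart.

We mix the histogram with a small amount of each of these product kernel estimates. Define the operator

$$T=\pi_*\Pi+\sum_{l<L}\pi_lK_l,\qquad \pi_l=h^22^{7l/4},\qquad \pi_*=1-\sum_{l<L}\pi_l. \tag{2.3}$$

Here $0\le1-\pi_*\le h^{1/4}$. The operator $T$ is symmetric, is a contraction in $L^1$, $L^2$ and $L^\infty$, and commutes with taking marginals. The terms $\pi_lK_l\mu_n$ supply the mass from which the corrections will be taken.

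The noise is estimated in the orthonormal Haar basis of the functions which are constant on $h$-cells. In one dimension a Haar function supported on an interval of length $2^{-r}$ is given *level* $r$, where $0\le r<L$. The constant function is also given level $0$. There are at most $2^{r+1}$ functions $\psi$ of level $r$, and summing over them gives

$$\sum_\psi|\psi(x)|\le2\cdot2^{r/2},\qquad \sum_\psi\Big|\int_0^x\psi\Big|\le2\cdot2^{-r/2}. \tag{2.4}$$

Let $\mathcal H$ be the set of products $H(x)=\prod_j\psi_j(x_j)$ whose set $A(H)$ of nonconstant coordinates has between $1$ and $k$ elements. Choose $S\supset A(H)$ with $|S|=k$, and list the levels of the factors in $S$ as $r_1\le r_2\le\dots\le r_k$. The list does not depend on the choice of $S$. Let $\mathcal H_l$ consist of the $H$ whose *second smallest* level $r_2$ equals $l$.

Write $[z]_\tau$ for the point of $[-\tau,\tau]$ nearest to $z$. With a constant $\gamma>0$ to be chosen, put

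$$Z_H=\int H\,(T\mu_n-T\tilde f),\qquad \tau_l=\gamma\,2^{l/4}n^{-1/2},\qquad D_l=\sum_{H\in\mathcal H_l}[Z_H]_{\tau_l}\,H. \tag{2.5}$$

**Lemma 2.1.** *The function $D_l$ is local and has integral zero. For every sample and every $S$ with $|S|=k$,*

$$N_{2^{-l}}\big((D_l)_S\big)\le C_1\gamma\,\pi_l ,$$

*where $C_1$ depends only on $k$.*

*Proof.* The coefficient $Z_H$ depends only on $X^{A(H)}$. The marginal $H_S$ is $H$ if $A(H)\subset S$ and is zero otherwise. This proves the first assertion.

Fix an assignment of levels to the coordinates in $S$, with ordered values $r_1\le r_2=l\le\dots\le r_k$. By (2.4), the corresponding terms of $(D_l)_S$ have norm at most

$$\tau_l\prod_{j=1}^k2\cdot2^{r_j/2}\max(1,2^{l-r_j})=2^k\tau_l\,2^{3l/2}\,2^{-r_1/2}\prod_{j\ge3}2^{r_j/2}.$$

The sum over all such assignments is at most $C_1\tau_l2^{3l/2}h^{-(k-2)/2}$. By (2.2), $n^{-1/2}h^{-(k-2)/2}\le h^2$, and the bound follows. ∎

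Now take $\gamma=1/(C_0C_1)$. Theorem 1.1, applied to $D_l$ and $K_l$, gives a local function $G_l$ with $|G_l|\le\pi_lK_l\mu_n$. Our estimate is

$$\hat f=R_{h/2}f^*,\qquad f^*=T\mu_n-\sum_{l<L}G_l. \tag{2.6}$$

**Corollary 2.1.** *The estimate (2.6) is coherent, and for every sample*

$$\pi_*\Pi\mu_n\le f^*\le\pi_*\Pi\mu_n+2\sum_{l<L}\pi_lK_l\mu_n. \tag{2.7}$$

*Proof.* The bound on $G_l$ gives (2.7). Thus $f^*$ is nonnegative, local and of integral one, and $R_{h/2}$ preserves these properties. ∎

**3. Evaluation of the error of the marginals.** We first treat the deterministic part of the error.

**Lemma 3.1.** *For $f\in\mathcal F$ and $|S|=k\ge2$,*

$$\|Tf_S-\Pi f_S\|_1\le Ch^2,\qquad\|R_{h/2}\Pi f_S-f_S\|_1\le Ch^2,\qquad\sup|R_{h/2}\Pi f_S-f_S|\le Ch.$$

*Proof.* Let $\varphi$ be a section of $f_S$ in one variable, extended as in section 2. For $s>0$ the difference $\varphi(x+s)+\varphi(x-s)-2\varphi(x)$ is $O(s^2)$ when $x$ is at least $s$ away from the endpoints, and is $O(s)$ otherwise. Its $L^1$ norm is therefore $O(s^2)$.

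Now $K_l\varphi$ is an average of the functions $\Pi\varphi(\cdot+vh)$ over integers $v$ with $|v|h\le3\cdot2^{-l}$, and the weights are symmetric in $v$. Hence $\|K_l\varphi-\Pi\varphi\|_1\le C4^{-l}$.

The function $R_{h/2}\Pi\varphi$ interpolates the cell means linearly between the midpoints. Its error is $O(h^2)$, except on the two outer half-cells, where it is $O(h)$.

All the operators involved are contractions, so these bounds extend to $k$ variables on changing one coordinate at a time. Finally,

$$\sum_l\pi_l4^{-l}=h^2\sum_l2^{-l/4}\le Ch^2.\qquad∎$$

**Theorem 3.1.** *For each $k$ with $1\le k\le p$ there is a coherent estimate $\hat f$ such that, for all $f\in\mathcal F$, $|S|=k$ and $\delta>0$,*

$$E\|\hat f_S-f_S\|_1\le C\big(n^{-\beta/(2\beta+k)}+n^{-2/(k+2)}\big), \tag{3.1}$$

$$P\big(\sup|\hat f_S-f_S|>\delta\big)\le C_\delta/n. \tag{3.2}$$

*Proof.* For $k=1$ take the product of the univariate marginals of $\tilde f$, replacing by $1$ any of them which takes a negative value. As $f\ge\kappa$, both assertions follow from (2.1).

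For $k\ge2$ take the estimate (2.6). By (2.2), $nh^k\ge h^{-2}$, which grows like a power of $n$. Bernstein's inequality for the cell counts gives

$$P\big(\sup|(\Pi\mu_n)_S-\Pi f_S|>\delta\big)\le C_\delta/n. \tag{3.3}$$

By (2.7) and $K_l=K_l\Pi$,

$$|f_S^*-(\Pi\mu_n)_S|\le2h^{1/4}\sup(\Pi\mu_n)_S .$$

These two bounds and Lemma 3.1 prove (3.2). Taking $\delta=\kappa/2$ in (3.3) also shows that $X^S$ is full except with probability $O(1/n)$. The exceptional event contributes $O(1/n)$ to (3.1).

Suppose then that $X^S$ is full, so that $(G_l)_S=(D_l)_S$ for every $l$. Put

$$Y_H=\int H\,(T\mu_n-Tf)=\frac1n\sum_{i=1}^n\{TH(X_i)-E\,TH(X_i)\}.$$

Below, the sums extend over $l<L$ and over the $H\in\mathcal H_l$ with $A(H)\subset S$. The function $(T\mu_n-Tf)_S$ is constant on $h$-cells and has integral zero, so it equals $\sum Y_HH$. Consequently

$$f_S^*-\Pi f_S=(Tf_S-\Pi f_S)+\sum\big(Y_H-[Y_H]_{\tau_l}\big)H+\sum\big([Y_H]_{\tau_l}-[Z_H]_{\tau_l}\big)H. \tag{3.4}$$

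The first term is covered by Lemma 3.1.

For the third term, note that truncation is a contraction and that $Y_H-Z_H=\int H\,T(\tilde f-f)$. By Bessel's inequality its $L^2$ norm is at most $\|\tilde f_S-f_S\|_2$, to which (2.1) applies.

For the second term, $|TH|\le h^{-k/2}\le n^{1/2}$ and $E\,TH(X_1)^2\le M$. Bernstein's inequality gives

$$P(n^{1/2}|Y_H|>s)\le2\exp\{-s^2/(2M+4s/3)\},$$

so that $EY_H^{14}\le Cn^{-7}$. Thus

$$E\big(Y_H-[Y_H]_{\tau_l}\big)^2\le\tau_l^{-12}EY_H^{14}\le C\,8^{-l}/n.$$

The number of terms with a given $l$ is at most $C4^lh^{-(k-2)}$, since two of their levels are at most $l$. The expected squared $L^2$ norm of the second term is therefore at most

$$Cn^{-1}h^{-(k-2)}\sum_l2^{-l}\le Ch^4 .$$

On the unit cube the $L^1$ norm does not exceed the $L^2$ norm. Applying $R_{h/2}$ to (3.4), and using Lemma 3.1 and $h<2n^{-1/(k+2)}$, we obtain (3.1). ∎

**4. Case of the joint density.** For $k=p$ the preceding theorem can be improved, because the interaction of highest order is free to depend on all the data.

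**Theorem 4.1.** *For $p\ge2$ there is a coherent estimate $\hat f$ with*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|_1\le C\big(n^{-\beta/(2\beta+p)}+n^{-2/(p+1)}\big). \tag{4.1}$$

*Proof.* Let $\bar f$ be the estimate of Theorem 3.1 for $k=p-1$, and let $\tilde f$ be the pilot estimate for $k=p$. Let $E_j$ denote integration over $x_j$, and put $\Gamma=\prod_j(1-E_j)$. This is a standard device for changing a function while keeping its marginals (cf. Rüschendorf [11]): every proper marginal of $\Gamma u$ is zero. Define

$$f^\circ=\bar f+\Gamma(\tilde f-\bar f),$$

and take $\hat f=f^\circ$ if $f^\circ\ge0$, and $\hat f=\bar f$ otherwise. In either case $\hat f$ is a density with the same proper marginals as $\bar f$. It is therefore coherent.

We have

$$f^\circ-f=(1-\Gamma)(\bar f-f)+\Gamma(\tilde f-f),$$

and $(1-\Gamma)u$ is a signed sum of the $2^p-1$ proper marginals of $u$. Hence, both in the $L^1$ norm and in the supremum norm,

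$$\|f^\circ-f\|\le2^p\max_{|S|=p-1}\|\bar f_S-f_S\|+2^p\|\tilde f-f\|.$$

By (2.1), (3.2) and $f\ge\kappa$, the supremum bound shows that $f^\circ\ge0$ except with probability $O(1/n)$. The $L^1$ bound, with (2.1) and (3.1), then gives (4.1). ∎

**5. A lower bound for all coherent estimates.** Regard $[0,1]$ as a circle of circumference $1$, with distance $d$. Three points cut the circle into arcs of total length $1$, so

$$d(x_2,x_3)+d(x_1,x_3)+d(x_1,x_2)\le1. \tag{5.1}$$

This is the perimeter inequality, one of the classical Boole–Bell conditions on bivariate marginals (see [4]). We need smooth and strictly positive bivariate densities for which it is the deciding condition. For $\nu=1,2,3$, *pair $\nu$* means the two of $x_1,x_2,x_3$ other than $x_\nu$, and $y_\nu$ is their difference modulo $1$.

**Lemma 5.1.** *There are even $C^\infty$ densities $g_w$ on the circle, affine in $w\in[0,1/2]$ and bounded below by a positive constant, with the following properties.*

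(i) *$\int\{d(y,0)-\tfrac13\}\,g_w(y)\,dy=(\tfrac13-w)/10$.*

(ii) *If $w_1,w_2,w_3\in[0,1/2]$ and $w_1+w_2+w_3\ge1$, there is a distribution on $[0,1]^3$, affine in $(w_1,w_2,w_3)$, under which pair $\nu$ has density $g_{w_\nu}(y_\nu)$ for each $\nu$.*

*Proof.* We use two kinds of random triangle.

For the first, choose a $C^\infty$ density $\rho$ on $[0,1/2]$ which vanishes on $[0,1/4]$, is positive on $(1/4,1/2]$, and is constant near $1/2$. Draw $s$ from $\rho$ and cut the circle into arcs of lengths $s,s,1-2s$. Rotate the three points uniformly and label them at random. The distance within any pair has mean $1/3$ and density

$$\tfrac23\rho(y)+\tfrac16\rho\big((1-y)/2\big),\qquad0\le y\le\tfrac12.$$

This function is positive, and its derivatives of all positive orders vanish at both endpoints. Hence each pair has density $b_0(y_\nu)$, where $b_0$ is even, positive and $C^\infty$ on the circle.

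For the second, take three vertices of a regular pentagon. Each pair is *short* (distance $1/5$) or *long* (distance $2/5$), and any prescribed one or two of the three pairs can be made the short ones. Rotate uniformly and reflect with probability $1/2$. Then add to the points independent errors having a fixed even $C^\infty$ density supported in $[-1/40,1/40]$. A short pair now has a density $b_1(y_\nu)$ and a long pair a density $b_2(y_\nu)$. Both are even and $C^\infty$, and the mean distances remain $1/5$ and $2/5$.

Put

$$g_w=\tfrac12b_0+\tfrac12\{wb_1+(1-w)b_2\}.$$

The mean distance is $\tfrac16+(2-w)/10$, which is (i).

For (ii), use each kind of triangle with probability $1/2$. For the second kind, let the set of short pairs be $\{1\}$, $\{2\}$, $\{3\}$ or $\{1,2\}$ with the respective probabilities

$$1-w_2-w_3,\qquad1-w_1-w_3,\qquad w_3,\qquad w_1+w_2+w_3-1.$$

These are nonnegative and sum to $1$, and pair $\nu$ is short with probability $w_\nu$. ∎

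Now let $3\le k\le p-1$ and $q=k-2$. Write $t=(x_4,\dots,x_{k+1})\in[0,1]^q$, and let $S_\nu$ consist of the coordinates of pair $\nu$ and those of $t$, so that $|S_\nu|=k$. Put $\lambda=1/\{6(q+2)(2q+1)\}$, and let $\mathcal W$ be the set of functions

$$w(t)=\tfrac13+\lambda\Big(\alpha|t|^2+\alpha_0+\sum_{j=1}^q\alpha_jt_j\Big)$$

with all coefficients $\alpha,\alpha_0,\dots,\alpha_q$ in $[-q-2,q+2]$. These functions take values in $[1/6,1/2]$. Let $\mathcal G_k$ be the family of $p$-variate densities

$$f_{\nu,w}(x)=g_{w(t)}(y_\nu),\qquad\nu=1,2,3,\quad w\in\mathcal W. \tag{5.2}$$

It is a bounded subset of a finite-dimensional space of $C^\infty$ functions, and its members have a common positive lower bound.

**Theorem 5.1.** *Let $3\le k\le p-1$. There is $c>0$, depending only on $k$, such that for every $n$ and every coherent estimate $\hat f$,*

$$\sup_{f\in\mathcal G_k}\ \max_{|S|=k}\ E_f\|\hat f_S-f_S\|_1\ge c\,n^{-2/(k+2)}. \tag{5.3}$$

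*Proof.* Denote the left side by $\mathcal R$. In this proof constants depend only on $k$. Let $r=c_1n^{-1/(q+4)}$, where $c_1\le1/4$ will be chosen below.

For $z\in[1/4,3/4]^q$, and for an affine function $\theta(t)$ with all its $q+1$ coefficients in $[0,1]$, put

$$w_1=\tfrac13+\lambda\{|t|^2-\theta(t)\},\qquad w_2=\tfrac13+\lambda\{\theta(t)-2z\cdot t+|z|^2-2r^2\},\qquad w_3=\tfrac13 .$$

These functions belong to $\mathcal W$, and

$$w_1+w_2+w_3=1+\lambda(|t-z|^2-2r^2). \tag{5.4}$$

Thus the condition in Lemma 5.1(ii) fails only for $t$ near $z$. Write $f_\nu=f_{\nu,w_\nu}$.

Let $B_z$ be the ball of radius $r$ about $z$, and let $v$ be its volume. Put

$$U_\nu=\int_{t\in B_z}\{d(y_\nu,0)-\tfrac13\}\,\hat f(x)\,dx,$$

and let $u_\nu$ be the same integral with $f_\nu$ in place of $\hat f$. Since $\hat f$ is local, $U_\nu$ depends only on $X^{S_\nu}$. Since $\hat f\ge0$, (5.1) gives $U_1+U_2+U_3\le0$. On the other hand, by Lemma 5.1(i) and (5.4),

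$$u_1+u_2+u_3\ge3\Delta,\qquad\Delta=\lambda r^2v/30.$$

Hence for every sample

$$\max_\nu|U_\nu-u_\nu|\ge\Delta. \tag{5.5}$$

Next put

$$w_3'(t)=\tfrac13+\lambda\max(0,\,2r^2-|t-z|^2).$$

Then $w_3'\le1/2$ and $w_1+w_2+w_3'\ge1$ everywhere. Define a distribution $P'$ on $[0,1]^p$ as follows. Take $(x_4,\dots,x_p)$ uniform, and then draw $(x_1,x_2,x_3)$ from the distribution of Lemma 5.1(ii) for $w_1(t),w_2(t),w_3'(t)$.

For $\nu=1,2$, the marginal of $P'$ on $S_\nu$ is exactly that of $f_\nu$. Its marginal on $S_3$ has density $g_{w_3'(t)}(y_3)$. Since $g_w$ is affine in $w$ and bounded below, the chi-square divergence of this marginal from that of $f_3$ is at most

$$C\int(w_3'-w_3)^2\,dt\le Cr^{q+4}.$$

The Kullback–Leibler divergence between the two distributions of $X^{S_3}$ is therefore at most $Cnr^{q+4}=Cc_1^{q+4}$. By Pinsker's inequality we can choose $c_1$ so that they differ by at most $1/2$ on every event.

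Applying (5.5) to a sample from $P'$, we conclude that

$$\sum_\nu P_{f_\nu}\big(|U_\nu-u_\nu|\ge\Delta\big)\ge\tfrac12. \tag{5.6}$$

Let $e_\nu(w,t)$ be the expectation, under $f_{\nu,w}$, of the integral of $|\hat f_{S_\nu}-(f_{\nu,w})_{S_\nu}|$ over pair $\nu$, with $t$ held fixed. Then $\int e_\nu(w,t)\,dt\le\mathcal R$ for every $w\in\mathcal W$. By (5.6) and Markov's inequality,

$$\sum_\nu\int_{B_z}e_\nu(w_\nu,t)\,dt\ge\Delta/2. \tag{5.7}$$

This forces an error near $z$. To obtain an error over the whole cube, integrate (5.7) over the coefficients of $\theta$. The functions $w_1$ and $w_3$ do not involve $z$. In $w_2$, the point $z$ only translates the coefficient vector of $\theta$, and the translated vector stays in $[-q-2,q+2]^{q+1}$. We may therefore bound the integral of the term $\nu=2$ by the integral over this whole box, which does not involve $z$ except through $B_z$.

We obtain in this way a function $e(t)\ge0$, independent of $z$, such that

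$$\int e(t)\,dt\le C\mathcal R,\qquad\int_{B_z}e(t)\,dt\ge\Delta/2\quad\text{for all }z\in[1/4,3/4]^q.$$

Integrating the second inequality over $z$ gives $Cv\mathcal R\ge2^{-q-1}\Delta$. Thus $\mathcal R$ is at least a constant multiple of $r^2$. As $q+4=k+2$, this is (5.3). ∎

*Remarks.* Only three marginals were required to be local. The proof also covers estimates which are local only for almost all samples. One replaces $P'$ by its convolution, modulo $1$, with a narrow smooth density; this changes the three marginals arbitrarily little in $L^1$.

The limitation is reminiscent of the bound on the order of accuracy of monotone difference schemes [9], which likewise does not require linearity.

**6. Exact rates of convergence.** For $1\le k\le p$ define

$$\mathcal R_n(k)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \max_{|S|=k}\ E_f\|\hat f_S-f_S\|_1,$$

where the infimum is over all coherent estimates on $[0,1]^p$.

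**Theorem 6.1.** *Let $p\ge2$ and $\beta\ge2$. There are $\kappa_0>0$ and $M_0<\infty$, depending only on $p$ and $\beta$, such that for $0<\kappa\le\kappa_0$ and $M\ge M_0$,*

$$\mathcal R_n(k)\asymp n^{-\beta/(2\beta+k)}+n^{-2/(k+2)},\qquad1\le k<p, \tag{6.1}$$

$$\mathcal R_n(p)\asymp n^{-\beta/(2\beta+p)}+n^{-2/(p+1)}. \tag{6.2}$$

*Here $\asymp$ means that the ratio of the two sides lies between positive constants independent of $n$.*

*Proof.* The upper bounds are Theorems 3.1 and 4.1.

Choose $\kappa_0<1<M_0$ so that $\mathcal F$ contains all the families $\mathcal G_k$. It is classical that, for $\kappa<1<M$, every estimate of a $k$-variate density has maximal expected $L^1$ error at least $cn^{-\beta/(2\beta+k)}$ over the $k$-variate class $\mathcal F(\beta,\kappa,M)$. (This is Assouad's bound for small perturbations of the uniform density; see, e.g., [2].) Applied to densities depending on $k$ coordinates only, it gives the first term in (6.1) and in (6.2).

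The second term of (6.1) is no larger than the first when $k\le2$. For $3\le k<p$ it is given by Theorem 5.1.

The second term of (6.2) is no larger than the first when $p\le3$. For $p\ge4$ it follows from (6.1), because taking marginals does not increase $L^1$ distances, and so $\mathcal R_n(p)\ge\mathcal R_n(p-1)$. ∎

**Corollary 6.1.** *Under the hypotheses of Theorem 6.1, coherent estimates attain the unrestricted minimax rate for the joint density if and only if $\beta(p-3)\le2p$.*

In four dimensions, for example, coherent estimates can make full use of eight derivatives and gain nothing in rate from more. In five dimensions the number is five, and it decreases to two as $p$ grows. The lower bound also applies to the criterion used in [3]. By Schwarz's inequality, for $p\ge4$ the mean square error of a coherent estimate, maximized over $x$ and over $\mathcal G_{p-1}$, is at least of order $n^{-4/(p+1)}$.

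Some condition on the size of the class is necessary in Theorem 6.1. Write the pilot estimate for $k=p$ as $1$ plus its $2^p-1$ interactions

$$\prod_{j\in A}(1-E_j)\prod_{j\notin A}E_j\ \tilde f,\qquad A\ne\emptyset,$$

and discard every interaction whose supremum norm exceeds $2^{-p}$. The result is coherent. If $\sup|f-1|\le4^{-p}/2$, then by (2.1) nothing is discarded except with probability $O(1/n)$. On such densities the unrestricted rate is therefore attained.

The estimates constructed here depend on $\beta$, $\kappa$ and $k$, and their constants grow rapidly with $p$. We have not determined which of the rates in Theorem 6.1 can be attained by one and the same estimate, nor whether the upper bounds persist for densities which are allowed to vanish.

**References**

[1] I. S. Abramson, "On bandwidth variation in kernel estimates—a square root law," *Ann. Statist.* 10 (1982), 1217–1223.

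[2] L. Birgé, "On estimating a density using Hellinger distance and some other strange facts," *Probab. Theory Related Fields* 71 (1986), 271–291.

[3] T. Cacoullos, "Estimation of a multivariate density," *Ann. Inst. Statist. Math.* 18 (1966), 179–189.

[4] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[5] P. Diaconis and B. Sturmfels, "Algebraic algorithms for sampling from conditional distributions," *Ann. Statist.* 26 (1998), 363–397.

[6] L. Gajek, "On improving density estimators which are not bona fide functions," *Ann. Statist.* 14 (1986), 1612–1618.

[7] E. Giné and H. Sang, "On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm," arXiv:1006.0971.

[8] P. Giordani et al., "Flexible multivariate density estimation with marginal adaptation," arXiv:0901.0225.

[9] A. Harten, J. M. Hyman and P. D. Lax, "On finite-difference approximations and entropy conditions for shocks," *Comm. Pure Appl. Math.* 29 (1976), 297–322.

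[10] M. Rosenblatt, "Remarks on some nonparametric estimates of a density function," *Ann. Math. Statist.* 27 (1956), 832–837.

[11] L. Rüschendorf, "Construction of multivariate distributions with given marginals," *Ann. Inst. Statist. Math.* 37 (1985), 225–233.

[12] N. N. Vorob'ev, "Consistent families of measures and their extensions," *Theory Probab. Appl.* 7 (1962), 147–163.
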